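\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{The Learning Capacity of the Saddle Hierarchy\\ in Dense Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense associative memory (DAM) models can store exponentially many patterns. We determine how many they can learn by training. A teacher DAM with $e^{\alpha N}$ random memories generates noisy examples, and a student grows by splitting its hidden units, following the saddle hierarchy of Th\'eriault and Tantari. We prove that there is a sharp learning capacity $\alpha_c=-\frac12\log(1-s^2s_*^2)$, where $s$ and $s_*$ are explicit functions of the two temperatures. Below it, if the student is at least as cold as the teacher, every student that is nearly stable under splitting retrieves the teacher's memories with small error, whatever its width and weights. Splitting descent reaches such a student from a single hidden unit, in a number of rounds logarithmic in the number of memories. Above $\alpha_c$, no algorithm that sees the data through gradients, splitting matrices or other statistics of the hidden units can learn in $e^{cN}$ steps of precision $e^{-cN}$. For a student hotter than the teacher, we compute the exact fraction of memories lost in the worst nearly stable state. As the student is cooled, $\alpha_c$ tends to the Shannon capacity of the teacher's noise.
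\end{abstract}

\section{Introduction}

A stationary point of a narrow neural network reappears in wider networks when hidden units are duplicated, and there it often becomes a saddle \cite{FA,FAA}. Growth algorithms exploit this by splitting unstable units until none is left \cite{RGF,LWW}. Their standard guarantee is local: they stop at a network that is stable under splitting. Whether that network has learned anything is a global question about the loss landscape.

Dense Associative Memory (DAM) is a natural place to ask this question. DAMs are trainable classifiers \cite{KH}, they are closely related to attention \cite{Ram}, and their storage capacity can be exponential in the dimension $N$ \cite{Dem,LM}. These capacity results assume that the patterns are written into the weights. When the weights are trained, they pass through a tree of splittings \cite{Bou}. Th\'eriault and Tantari \cite{TT} related this tree to a hierarchy of saddles in a DAM built from von Mises-Fisher distributions. They used the hierarchy to grow networks, observed a training time roughly logarithmic in the width, and left its asymptotic form open. Their work raises two further questions. Does the hierarchy end at the memories that generated the data? Can an exponential capacity be reached in this way?

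The closest rigorous results concern Gaussian mixtures. Their likelihood has bad local optima \cite{Jin}, whose structure is known when the separation between centers grows polynomially with their number \cite{Chen}. Overparameterized gradient EM converges globally for a single true component \cite{XFD}. For several components, it does so at separation of order $\sqrt{NP}$, where $P$ is the width of the student \cite{Zhou}. For a hybrid update, separation $10\sqrt N$ suffices when $P$ is at most a small power of $N$, while $N^{1/2-\epsilon}$ does not \cite{Zhang}. In one dimension no separation is needed \cite{BB}. None of these results covers exponentially many components at separation of order $\sqrt N$, which is the regime of DAMs. Many components can be learned by other means, such as initializing at individual examples and pruning \cite{DS}, or exhaustive search up to channel capacity \cite{RBO}. DAMs can also learn exponentially many codewords of a sparse linear code by finding its parity checks \cite{LK}. We consider unstructured memories and the loss landscape itself, and we answer both questions with a sharp threshold.

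Section \ref{sec:model} presents the model and the teacher-student setting. Section \ref{sec:theory} derives inequalities between the teacher-student overlaps and uses them to characterize the end points of the hierarchy at every width. Section \ref{sec:alg} shows that splitting descent learns below the threshold in logarithmically many rounds, and that finite-precision training fails above it. The proofs are in the Appendices.

\section{Model}\label{sec:model}

\subsection{A DAM and its splitting matrices}

Let $\sigma$ be the uniform probability measure on the unit sphere $S^{N-1}$, with $N\ge4$. The symbols $\nabla$ and $\Delta$ denote the spherical gradient and Laplacian. Let $\phi^\beta_w(x)\propto e^{\beta w\cdot x}$ be the von Mises-Fisher density with respect to $\sigma$. A \emph{student} of width $P$ has units $w_\mu\in S^{N-1}$ and positive weights $p_\mu$ that sum to one. Its density, responsibilities and loss are
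\[
p(x)=\sum_{\mu=1}^P p_\mu\phi^\beta_{w_\mu}(x),\qquad
\psi_\mu(x)=\frac{p_\mu\phi^\beta_{w_\mu}(x)}{p(x)},\qquad
L=-\E\log p(x),
\]
where $\E$ averages over the data distribution. We write $\rho_\mu=\E\psi_\mu$. This is the DAM of \cite{TT} without class labels and without its uniform background component. The weights may be frozen, as in \cite{TT}, or trained.

Let $\Pi_\mu$ be the projection onto $w_\mu^\perp$, and define
\begin{equation}\label{eq:A}
Y_\mu(x)=\beta\,\Pi_\mu xx^T\Pi_\mu-(w_\mu\cdot x)\,\Pi_\mu,\qquad
A_\mu=\E[\psi_\mu Y_\mu].
\end{equation}
Suppose that we replace $w_\mu$ by two units of weight $p_\mu/2$, rotated by a small angle $\vartheta$ in the directions $\pm u$. The loss then decreases by $\frac12\beta\vartheta^2u^TA_\mu u+O(\vartheta^4)$. The splitting matrix of \cite{LWW,TT} is $-\beta A_\mu$, so the positive eigenvalues of $A_\mu$ are the unstable ones. We measure the \emph{instability} of a student by
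\[
\Lambda=\frac1N\sum_{\mu=1}^P\tr (A_\mu)_+,
\]
where $(\cdot)_+$ is the positive part of a matrix. The hierarchy ends where $\Lambda=0$. Requiring $\Lambda$ to be small is weaker than requiring all the normalized matrices $A_\mu/\rho_\mu$ to have small top eigenvalues.

\subsection{Teacher-student setting}

A \emph{teacher} has memories $\theta_1,\dots,\theta_{P^*}\in S^{N-1}$. It draws an index $a$ from some distribution and emits $x\sim\phi^{\beta^*}_{\theta_a}$. The student then draws a unit $\mu$ with probability $\psi_\mu(x)$. We use $\E$ and $\Pr$ for the joint law of $(a,x,\mu)$. Our order parameters are the three overlaps
\[
q=w_\mu\cdot x,\qquad h=\theta_a\cdot x,\qquad t=w_\mu\cdot\theta_a .
\]
We take $\beta^*=\upsilon N$ and $\beta=bN$, with $\upsilon,b>0$ fixed. With the function $\varsigma(x)=x/(\sqrt{x^2+1}+1)$ of \cite{TT}, let
\[
s_*=\varsigma(2\upsilon),\qquad s=\varsigma(2b),\qquad
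\tau(q)=b(1-q^2)-q,\qquad I(q)=-\tfrac12\log(1-q^2).
\]
The overlap $h$ concentrates at $s_*$, and $s$ is the positive root of $\tau$. The \emph{learning capacity} is
\begin{equation}\label{eq:cap}
\alpha_c=I(ss_*)=-\tfrac12\log\left(1-\varsigma(2b)^2\varsigma(2\upsilon)^2\right).
\end{equation}

A \emph{random teacher at load} $\alpha>0$ has independent uniform memories, a uniform index $a$, and $N^{-1}\log P^*\to\alpha$. We define $q_\alpha\in(0,1)$ by $I(q_\alpha)=\alpha$. Thus $\alpha<\alpha_c$ means $q_\alpha<ss_*$.

A teacher has \emph{list size $\ell$ at height} $t_0>0$ if no unit vector has overlap above $t_0$ with more than $\ell$ memories. A random teacher has bounded list size at every height $t_0>q_\alpha$, with probability tending to one. So does any teacher whose pairwise overlaps stay below a constant smaller than $t_0^2$ (see Appendix \ref{app:sphere}).

We test a student by asking it to retrieve a memory from a new noisy example. It takes one descent step on its energy $-\log p$ and shrinks the input:
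\[
R(x)=s_*x+\frac{\nabla\log p(x)}{\beta^*},\qquad \mathcal E=\E\,|R(x)-\theta_a|^2 .
\]
Shrinking alone gives the error $1-s_*^2+o(1)$.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $N$ or on the student. We write $y_-=\max(-y,0)$.

\section{Theoretical results}\label{sec:theory}

\subsection{Overlap inequalities}

A wide student can fit the noise in the examples instead of the memories. Our first inequality limits how well it can do so. Let $\chi=h-qt$, and define
\begin{align}
g&=b\,(1-q^2-h^2-t^2+2qht)-(q-ht)\label{eq:g}\\
&=(1-h^2)\,\tau(q)+h(t-qh)-b(t-qh)^2\label{eq:g1}\\
&=(1-t^2)\,\tau(q)+t\chi-b\chi^2.\label{eq:g2}
\end{align}
The factor multiplying $b$ in Eq. (\ref{eq:g}) is the Gram determinant of $w_\mu$, $x$ and $\theta_a$. The other two lines follow by expansion.

\begin{lemma}\label{lem:gram}
For every teacher and every student, $\E g_-\le CN^{-1/4}$, where $C$ depends only on $b$.
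\end{lemma}

The bound does not depend on the width, and it holds for almost all triples $(a,x,\mu)$ rather than only on average. The proof, in Appendix \ref{app:gram}, adapts integration by parts and concentration of the free energy from spin glass theory \cite{Tal}. Integration by parts was applied to mixture landscapes in \cite{Chen,XFD}.

Stability gives two inequalities in the opposite direction. One comes from the traces of the splitting matrices, and the other from the directions of nearby memories.

\begin{lemma}\label{lem:stab}
Suppose that the teacher has list size $\ell$ at height $t_0$. For every student and every set $U$ of units,
\[
\E[\tau(q)\ind_{\mu\in U}]\le\Lambda+\frac1N,\qquad
b\,\E[\chi^2\ind_{t>t_0}]\le\Lambda+\frac{\ell}{N}.
\]
\end{lemma}

These inequalities explain the value of $\alpha_c$. At $q=s$ and $h=s_*$, the condition $g\ge0$ reads
\[
ss_*\le t\le s_*/s .
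\]
The lower end is the overlap of a student spread uniformly over the sphere, which knows nothing. The upper end is the only point at which $\chi=0$. Below the capacity, a unit can reach the overlap $ss_*$ with only a few memories, and stability then pushes it to the upper end.

\subsection{The end of the saddle hierarchy}

\begin{theorem}\label{thm:main}
Let $b\ge\upsilon$ and $0<t_0<ss_*$. Suppose that the teacher has list size $\ell$ at height $t_0$. Then every student, of any width and with any weights, satisfies
\[
\mathcal E+\E|q-s|+\E\left|t-\frac{s_*}{s}\right|
\le C\left(\Lambda+\frac{\ell}{N}+\frac1{\sqrt N}\right)^{1/4},
\]
where $C$ depends only on $b$, $\upsilon$ and $t_0$.
\end{theorem}

We prove this in Appendix \ref{app:stable}. The student need not be a stationary point, and neither the number of memories nor their frequencies appear in the bound. In particular, it covers any number of memories whose pairwise overlaps stay below a constant smaller than $s^2s_*^2$. In units of the noise, this is a separation of order $\sqrt N$.

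At matched temperatures, $s_*/s=1$, so the units that are used sit at the memories. Colder students represent each memory by a shell of units at overlap $s_*/s$, and they still retrieve it.

The theorem also applies to ordinary local minima once the student is wide enough. This gives a rigorous instance of the picture that local minima of large networks are good \cite{Cho}.

\begin{corollary}\label{cor:min}
Let $b\ge\upsilon$, and take a random teacher at load $\alpha<\alpha_c$. With probability tending to one, $\mathcal E\le CN^{-1/8}$ holds simultaneously for
\begin{enumerate}
\item[(i)] all students that are stable under splitting, and
\item[(ii)] all local minima of the loss among students with $P\ge Ne^{2\beta}$ equal weights.
\end{enumerate}
If $b=\upsilon$, then after the update $p_\mu\gets\rho_\mu$ the loss of any of these students is within $CN^{7/8}$ of the global minimum.
\end{corollary}

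For comparison, a uniform student has an excess loss of order $N$. As $b\to\infty$, the capacity (\ref{eq:cap}) increases to $I(s_*)$. This is the Shannon capacity per coordinate of the channel $\theta\mapsto x$, above which even the teacher cannot tell which memory produced an example. At $b=\upsilon=1$, for instance, $\alpha_c\approx0.079$ and $I(s_*)\approx0.241$.

\subsection{Students hotter than the teacher}

The analysis of \cite{TT} uses a student hotter than the teacher. In that case a unit sitting at a memory is strictly stable, because $\tau(s_*)<0$. It can therefore absorb examples of other memories without splitting. We compute how many memories can be lost in this way.

\begin{theorem}\label{thm:hot}
Let $b<\upsilon$, take a random teacher at load $\alpha<\alpha_c$, and set
\[
F=\frac{\tau(q_\alpha)}{\tau(q_\alpha)-\tau(s_*)}\in(0,1).
\]
The following hold, with limits in probability over the teacher.
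\begin{enumerate}
\item[(i)] Every sequence of students with $\Lambda\to0$ satisfies $\Pr(t>1-\delta)\ge F-o(1)$, for each $\delta>0$.
\item[(ii)] Let $F<F'<1$. The student made of the first $\lfloor F'P^*\rfloor$ memories, with equal weights, has $\Lambda\to0$. It satisfies $\Pr(t>t_0)\to F'$ for each $t_0\in(q_\alpha,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:hot}. It shows that the condition $b\ge\upsilon$ in Theorem \ref{thm:main} cannot be relaxed.

\section{Algorithmic results}\label{sec:alg}

\subsection{Learning in logarithmically many rounds}

Alg. \ref{alg} is splitting descent \cite{LWW,TT} with an explicit step size and inexact splitting matrices. It has two variants. The \emph{steepest} variant splits along the most unstable direction, as in \cite{LWW,TT}. The \emph{random} variant splits along a random unstable direction, which is closer to \cite{RGF}.

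\begin{algorithm}[ht]
\caption{Splitting descent with tolerance $\epsilon\in(0,1)$}\label{alg}
\begin{algorithmic}[1]
\Loop
\State Optionally, train the units and weights by any method that does not increase $L$
\State Obtain symmetric operators $\hat A_\mu$ on $w_\mu^\perp$ with $\sum_\mu\|\hat A_\mu-A_\mu\|_F\le\epsilon$
\State \textbf{if} $N^{-1}\sum_\mu\tr(\hat A_\mu)_+\le2\epsilon$ \textbf{then return}
\For{each unit $\mu$ such that $\hat A_\mu$ has a positive eigenvalue}
\State Let $V_\mu$ be the span of all eigenvectors with positive eigenvalue (random variant),
\Statex \hspace{4.4em} or of one top eigenvector (steepest variant)
\State Draw a uniform unit vector $u_\mu\in V_\mu$, and set $\eta_\mu=\epsilon\dim V_\mu/(4\beta^2)$
\State Replace $w_\mu$ by $\sqrt{1-\eta_\mu}\,w_\mu\pm\sqrt{\eta_\mu}\,u_\mu$, each with weight $p_\mu/2$
\EndFor
\EndLoop
\end{algorithmic}
\end{algorithm}

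\begin{theorem}\label{thm:rounds}
Let $\beta^2\ge2N$. For any data distribution and any initial student, Alg. \ref{alg} returns a student with $\Lambda\le3\epsilon$. The number $T$ of splitting rounds has expectation at most $64b^2N/\epsilon^2$ in the random variant. It is at most $64b^2N^2/\epsilon^2$ in the steepest variant.
\end{theorem}

\begin{corollary}\label{cor:learn}
Let $b\ge\upsilon$ and $\delta>0$, and take a random teacher at load $\alpha<\alpha_c$. There are constants $\epsilon$ and $C$ such that the following holds for large $N$, with probability at least $1-\delta$. Started from one arbitrary unit, the random variant returns a student with $\mathcal E\le\delta$, and
\[
\log_2P^*-C\le T\le C\log P^* .
\]
\end{corollary}

Both statements are proved in Appendix \ref{app:split}. The number of rounds, to which \cite{TT} attribute their logarithmic training time, is thus of order $\log P^*$. The final width is polynomial in $P^*$. Step 3 can be carried out with $PN^6$ fresh examples per round. Without the optional training, the number of examples and the arithmetic cost are therefore polynomial in $P^*$ as well.

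Theorems \ref{thm:main} and \ref{thm:rounds} also hold with the class labels $y$ of \cite{TT}. One replaces $p(x)$ by $p(x\,|\,y)$ and conditions on $y$ together with $a$. The proofs are unchanged, since $x$ and $y$ are independent given $a$.

\subsection{Training fails above the capacity}

To describe training in general, we use a variant of statistical queries \cite{Kea}. A \emph{query} consists of a student of any width and of inverse temperature at most $\beta$, together with measurable functions $H_\mu$ from the sphere to the unit ball of a Euclidean space. An \emph{answer of precision} $\xi$ is any family of vectors $(\hat H_\mu)$ such that
\[
\sum_\mu\big\|\hat H_\mu-\E[\psi_\mu H_\mu]\big\|\le\xi .
\]
Up to factors of order $N$, one query provides the loss, its gradient, the sufficient statistics of an EM step, or all the splitting matrices. Annealing is allowed too. Corollary \ref{cor:learn} says that, for $b\ge\upsilon$ and $\alpha<\alpha_c$, $O(N)$ queries of precision $c/N$ suffice to learn.

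\begin{theorem}\label{thm:blind}
Take any $b,\upsilon>0$ and a random teacher at load $\alpha>\alpha_c$. There is a constant $c>0$ such that the following hold for large $N$.
\begin{enumerate}
\item[(i)] For every query chosen independently of the teacher,
\[
\E_\theta\sum_\mu\Big\|\E[\psi_\mu H_\mu]-\int\psi_\mu H_\mu\,d\sigma\Big\|\le e^{-3cN},
\]
where $\E_\theta$ averages over the memories.
\item[(ii)] Consider an adaptive randomized algorithm that makes at most $e^{cN}$ queries and returns a student of inverse temperature at most $\beta$. There are answers of precision $e^{-cN}$ for which the expectation of $\mathcal E$ is at least $1-s_*^2-o(1)$.
\item[(iii)] There is a student, independent of the teacher, with $\E_\theta\Lambda\le e^{-cN}$.
\end{enumerate}
\end{theorem}

Part (i) says that no student, however wide, can distinguish the data from pure noise. Part (ii) says that training gains nothing over shrinking the input, and part (iii) shows that Theorem \ref{thm:main} fails above $\alpha_c$. The proof is in Appendix \ref{app:blind}. It bounds the information that a responsible unit carries about a memory, and then uses a soft covering argument \cite{HV}. It relies on spherical rearrangement, which was used for a different information-theoretic bound in \cite{WBO}.

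\section{Conclusion}

We found the load at which a DAM stops being learnable by finite-precision training. For a student at least as cold as its teacher, the error that such training can guarantee jumps from $0$ to $1-s_*^2$ at $\alpha_c=I(ss_*)$. Below this load, the saddle hierarchy ends only at students that retrieve the memories, and splitting descent reaches one in logarithmically many rounds. Hotter students can lose a fraction $1-F$ of the memories, and no more.

The results have several limits. They concern the population loss and give a small average error, not the exact recovery of every memory. The exponent in the polynomial width bound depends on the load and the accuracy, and we have not optimized it. When $P^*$ is subexponential, Theorem \ref{thm:main} still applies, but Theorem \ref{thm:rounds} does not give a width polynomial in $P^*$. Our negative results concern approximate stability and finite precision. They do not exhibit exact local minima, and they do not cover methods that use individual examples as in \cite{DS}. It would be interesting to know whether exact traps exist above $\alpha_c$, and how narrow a successful student can be kept during growth.

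\appendix

\section{Estimates on the sphere}\label{app:sphere}

On the unit sphere of $\mathbb R^n$, a linear function $r(x)=v\cdot x$ satisfies
\begin{equation}\label{eq:lin}
|\nabla r|^2=|v|^2-r^2,\qquad \Delta r=-(n-1)r .
\end{equation}
Under $\sigma$, a coordinate $x_1$ has density proportional to $(1-u^2)^{(N-3)/2}$. For $0\le u<1$ and $b'>0$, Laplace's method gives
\[
\sigma(x_1\ge u)=e^{-NI(u)+o(N)},\qquad
\frac1N\log\int e^{Nb'x_1}d\sigma\to\Phi(b'):=\max_u\,[b'u-I(u)] .
\]
The function $b'u-I(u)$ increases up to its maximizer $\varsigma(2b')$, and $\Phi$ is strictly increasing.

Given $a$, an example has the form $x=h\theta_a+\sqrt{1-h^2}\,z$. Here $z$ is uniform on the unit sphere of $\theta_a^\perp$ and is independent of $h$. The log-density of $h$ has second derivative at most $-(N-3)$, and its mode is $s_*+O(1/N)$. Hence $\E(h-s_*)^2\le C/N$, and $\Pr(|h-s_*|>\delta)\le e^{-cN}$ for fixed $\delta>0$ and large $N$.

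\paragraph{List sizes.} Let $q_\alpha<t_1<t_0$, and take a $(t_0-t_1)$-net of the sphere with $e^{CN}$ points. Every cap of height $t_0$ lies in a cap of height $t_1$ centered on the net. Such a cap contains more than $\ell$ random memories with probability at most $(P^*\sigma(x_1\ge t_1))^\ell\le e^{-cN\ell}$. A union bound shows that a large constant $\ell$ is a valid list size.

If instead all pairwise overlaps are at most $\omega$, with $0\le\omega<t_0^2$, then the sum of $\ell$ memories in a cap of height $t_0$ has squared norm between $\ell^2t_0^2$ and $\ell+\ell^2\omega$. This gives the Johnson bound $\ell\le1/(t_0^2-\omega)$.

\paragraph{Classical inequalities.} We use the following facts on the sphere $S^n$, $n\ge3$, with its uniform probability measure.
\begin{enumerate}
\item[(a)] An $M$-Lipschitz function has variance at most $M^2/n$. It exceeds its mean by $r$ with probability at most $\exp(-(n-1)r^2/(2M^2))$ \cite{Led}.
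\item[(b)] The sharp Sobolev inequality is $\|u\|^2_{2n/(n-2)}\le\|u\|_2^2+\frac{4}{n(n-2)}\|\nabla u\|_2^2$ \cite{Bec}. Taking $u=\sqrt f$ and using Jensen's inequality, every smooth positive probability density $f$ satisfies
\[
\int f\log f\le\frac n2\log\left(1+\frac1{n(n-2)}\int\frac{|\nabla f|^2}{f}\right).
\]
\item[(c)] Let $k$ be bounded and nondecreasing. Among sets $B,B'$ of prescribed measures, the integral $\int_B\int_{B'}k(x\cdot x')$ is maximized by two caps with the same center \cite{BT}.
\end{enumerate}

\section{Proof of the overlap inequalities}\label{app:gram}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Condition on $a$ and $h$, so that $x$ is a function of the uniform vector $z\in S^{N-2}$. Let $t_\mu=w_\mu\cdot\theta_a$, and set
\[
v_\mu=\sqrt{1-h^2}\,(w_\mu-t_\mu\theta_a),\qquad r_\mu=v_\mu\cdot z=w_\mu\cdot x-ht_\mu .
\]
The Gram determinant in Eq. (\ref{eq:g}) equals $|v_\mu|^2-r_\mu^2$. Hence $g$ takes the value $g_\mu=b(|v_\mu|^2-r_\mu^2)-r_\mu$ at unit $\mu$. For $0\le\kappa\le1$, define
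\[
Z_\kappa(z)=\sum_\mu p_\mu e^{\beta ht_\mu}\,e^{N(br_\mu-\kappa g_\mu)},
\]
and let $\langle\cdot\rangle_\kappa$ be the corresponding Gibbs average over $\mu$. At $\kappa=0$ the Gibbs weights are the responsibilities.

As a function of $r_\mu$, the exponent $br_\mu-\kappa g_\mu$ has first derivative $b+O(\kappa)$ and second derivative $O(\kappa)$. Eq. (\ref{eq:lin}) therefore gives
\[
\frac{\Delta Z_\kappa}{Z_\kappa}
=N^2\big\langle b^2(|v|^2-r^2)-br+O(\kappa+1/N)\big\rangle_\kappa
=N^2\big[b\langle g\rangle_\kappa+O(\kappa+1/N)\big].
\]
Since $\Delta\log Z_\kappa$ has mean zero, $\E_z[\Delta Z_\kappa/Z_\kappa]=\E_z|\nabla\log Z_\kappa|^2\ge0$. It follows that
\[
\frac{d}{d\kappa}\E_z\log Z_\kappa=-N\,\E_z\langle g\rangle_\kappa\le C(N\kappa+1).
\]

Now take $\kappa=N^{-1/4}$, and let $W=\log(Z_\kappa/Z_0)=\log\langle e^{-N\kappa g}\rangle_0$. Integrating the last bound gives $\E_zW\le C\sqrt N$. The function $W$ is $CN$-Lipschitz, so its variance is at most $CN$ by fact (a). Hence $\E_z\max(W,0)\le C\sqrt N$. By Jensen's inequality,
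\[
N\kappa\langle g_-\rangle_0\le\log\langle e^{N\kappa g_-}\rangle_0\le\log(1+e^W)\le\log2+\max(W,0).
\]
Thus $\E_z\langle g_-\rangle_0\le CN^{-1/4}$, uniformly in $a$ and $h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
For any subspace $V\subseteq w_\mu^\perp$, with projection $\Pi_V$,
\begin{equation}\label{eq:proj}
\tr(\Pi_VA_\mu)=\E\big[\psi_\mu\big(\beta|\Pi_Vx|^2-(w_\mu\cdot x)\dim V\big)\big]\le\tr(A_\mu)_+ .
\end{equation}
For $V=w_\mu^\perp$, the expression in parentheses is $N\tau(q)+q$. Summing over $\mu\in U$ gives the first inequality.

For the second, let $V$ be spanned by the vectors $\Pi_\mu\theta_a$ such that $w_\mu\cdot\theta_a>t_0$. Its dimension is at most $\ell$. When $t>t_0$, we have $|\Pi_Vx|\ge|x\cdot\Pi_\mu\theta_a|=|\chi|$, because $|\Pi_\mu\theta_a|\le1$. Summing Eq. (\ref{eq:proj}) over $\mu$ gives $\beta\,\E[\chi^2\ind_{t>t_0}]\le N\Lambda+\ell$.
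\end{proof}

\section{Stable students}\label{app:stable}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\zeta=(\Lambda+\ell/N+N^{-1/2})^{1/4}$. The left side of the theorem is bounded, so we may assume that $\zeta\le1$. Call a triple $(a,x,\mu)$ \emph{near} if $t>t_0$, and \emph{far} otherwise. Define the bounded random variable
\[
D=g_-+|h-s_*|+|\chi|\ind_{t>t_0}.
\]
Lemmas \ref{lem:gram} and \ref{lem:stab} give $\E D\le C\zeta^2$. We write $\tau$ for $\tau(q)$. Since $b=s/(1-s^2)$,
\begin{equation}\label{eq:tau}
\tau=(s-q)\big(1+b(s+q)\big),\qquad \tfrac12\le1+b(s+q)\le1+2b .
\end{equation}

\emph{Far triples.} Eq. (\ref{eq:g1}) gives $(1-h^2)\tau+h(t-qh)\ge-D$. Replacing $h$ by $s_*$ costs at most $CD$, so
\[
(1-s_*^2)\tau+s_*^2(s-q)\ge s_*(ss_*-t_0)-CD .
\]
By Eq. (\ref{eq:tau}), the left side is $\tau$ times a number in $[1-s_*^2,2]$. Since $t_0<ss_*$, we obtain
\begin{equation}\label{eq:far}
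\tau\ge c-CD\qquad\text{on far triples.}
\end{equation}

\emph{Near triples.} Eq. (\ref{eq:g2}) and the definition of $\chi$ give
\begin{equation}\label{eq:near}
(1-t^2)\tau\ge-D,\qquad |qt-s_*|\le D\qquad\text{on near triples.}
\end{equation}
So far we have not used $b\ge\upsilon$. This condition means $s\ge s_*$. On near triples, it yields
\[
q-s\le q-s_*\le q(1-t)+D\le1-t^2+D .
\]
By Eq. (\ref{eq:tau}), $\tau_-\le C(1-t^2+D)$. Multiplying by $\tau_-$ and using Eq. (\ref{eq:near}) gives $\tau_-^2\le CD$.

\emph{Overlaps.} We now have $\tau_-\le C\sqrt D$ on all triples. With Lemma \ref{lem:stab},
\[
\E|\tau|=\E\tau+2\E\tau_-\le C\zeta .
\]
Eq. (\ref{eq:tau}) then gives $\E|q-s|\le C\zeta$, and Eq. (\ref{eq:far}) gives $\Pr(t\le t_0)\le C\zeta$. On near triples, $|st-s_*|\le|q-s|+D$. Hence $\E|t-s_*/s|\le C\zeta$.

\emph{Retrieval.} Let $G=\nabla\log p$ and $G^*=\nabla\log\phi^{\beta^*}_{\theta_a}=\beta^*(\theta_a-hx)$. Both are orthogonal to $x$, so
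\[
\mathcal E=\E(h-s_*)^2+(\beta^*)^{-2}\,\E|G-G^*|^2 .
\]
Integration by parts against $\phi^{\beta^*}_{\theta_a}$ gives $\E\Delta\log p=-\E[G\cdot G^*]$. Since $\Delta p/p=\Delta\log p+|G|^2$, we find
\[
\E|G-G^*|^2=\E[\Delta p/p]-\E[G\cdot G^*]+\E|G^*|^2 .
\]
Here $\E[\Delta p/p]=\beta\,\E[N\tau+q]$ by Eq. (\ref{eq:lin}), and $\E[G\cdot G^*]=\beta\beta^*\,\E[t-qh]$. Therefore
\[
\mathcal E=\E\Big[\frac{b}{\upsilon^2}\tau(q)-\frac b\upsilon(t-qh)+1-h^2\Big]+O(1/N).
\]
The polynomial in brackets vanishes at $(q,h,t)=(s,s_*,s_*/s)$, because $b(1-s^2)=s$ and $\upsilon(1-s_*^2)=s_*$. It is Lipschitz on $[-1,1]^3$, so $\mathcal E\le C\zeta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:min}]
Choose $t_0\in(q_\alpha,ss_*)$. The list size is bounded with probability tending to one, so Theorem \ref{thm:main} gives (i).

For (ii), the Hessian block of $L$ in $w_\mu$ is $-\beta A_\mu+\beta^2\E[\psi_\mu^2\Pi_\mu xx^T\Pi_\mu]$. At a local minimum it is positive semidefinite, so $\tr(A_\mu)_+\le\beta\E\psi_\mu^2$. Equal weights give $\psi_\mu\le e^{2\beta}/P\le1/N$. Hence $\Lambda\le b/N$, and Theorem \ref{thm:main} applies again.

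If $b=\upsilon$, the excess loss is the relative entropy of the teacher with respect to the student. The law of $(a,\mu)$ couples the teacher's weights to $(\rho_\mu)$. By joint convexity, the excess loss after the update is at most
\[
\E\,\mathrm{KL}\big(\phi^\beta_{\theta_a}\,\|\,\phi^\beta_{w_\mu}\big)=\beta\,\E[h]\,\E[1-t]\le CN^{7/8}.\qedhere
\]
\end{proof}

\section{Hot students}\label{app:hot}

In this Appendix, $q_\alpha<s<s_*$. We need two facts from the random energy model \cite{Der,LM}. Let $x$ be independent of $e^{\alpha N+o(N)}$ uniform vectors $\theta_k$. First, the cap estimate of Appendix \ref{app:sphere} shows that $\max_k\theta_k\cdot x$ and $\max_k|\theta_k\cdot x|$ tend to $q_\alpha$ in probability. Second, $bu-I(u)$ is increasing for $u<s$. The terms of $\sum_ke^{\beta\theta_k\cdot x}$ with $\theta_k\cdot x<q_\alpha-\delta$ thus have expected total at most $e^{\beta q_\alpha-cN}$. Consequently, the sum is $e^{\beta q_\alpha+o(N)}$, and the normalized terms concentrate on overlaps tending to $q_\alpha$.

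\begin{proof}[Proof of Theorem \ref{thm:hot}(i)]
Fix $t_0\in(q_\alpha,ss_*)$, and use the notation of Appendix \ref{app:stable}. We have $\E D\to0$. On a near triple with small $D$, Eq. (\ref{eq:near}) gives $q\ge s_*-D$, and hence $\tau\le\tau(s_*)/2<0$. Eq. (\ref{eq:near}) then forces $1-t\le CD$ and $|q-s_*|\le CD$. Outside an event of vanishing probability, near triples therefore have $t=1-o(1)$ and $\tau=\tau(s_*)+o(1)$. Far triples have $\tau\ge c/2$ by Eq. (\ref{eq:far}).

For small $\delta'>0$, let $U$ be the set of units at distance more than $\delta'$ from every memory. Up to vanishing probability, these units occur only in far triples. Lemma \ref{lem:stab} then gives $\Pr(\mu\in U)\to0$.

In a far triple with $\mu\notin U$, the unit is within $\delta'$ of a memory other than $\theta_a$. All such memories have absolute overlap at most $q_\alpha+\delta'$ with $x$, with probability tending to one. Hence $|q|\le q_\alpha+2\delta'$ and $\tau\ge\tau(q_\alpha+2\delta')$. With $\pi=\Pr(t>t_0)$, Lemma \ref{lem:stab} applied to all units gives
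\[
\pi\,\tau(s_*)+(1-\pi)\,\tau(q_\alpha+2\delta')\le o(1).
\]
Letting $\delta'\to0$ gives $\pi\ge F-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hot}(ii)]
Let $P=\lfloor F'P^*\rfloor$. By the facts above, an example with $a\le P$ is assigned to $\mu=a$ with probability tending to one. An example with $a>P$ has $q\to q_\alpha$ and $t\le q_\alpha+o(1)$. This proves the claim about $\Pr(t>t_0)$.

\emph{Mean of the splitting matrix.} The nuclear norm of $Y_\mu$ is at most $CN$. Changing the assignments on an event of vanishing probability thus changes $\Lambda$ by $o(1)$. For $a\le P$, we replace $\psi_\mu$ by $\ind_{\mu=a}$. For $a>P$, we replace $Y_\mu$ by $\tilde Y_\mu=Y_\mu\ind_{|q-q_\alpha|\le\delta}$, where $\delta>0$ is small. By symmetry it suffices to consider unit $1$, with $\theta_1$ fixed. Its modified matrix is
\[
\frac{\tau(s_*)+o(1)}{P^*}\,\Pi_1+X,\qquad
X=\frac1{P^*}\sum_{a>P}\int\phi^{\beta^*}_{\theta_a}\psi_1\tilde Y_1\,d\sigma .
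\]
Rotation invariance shows that $\E_\theta X$ is a multiple of $\Pi_1$. Taking its trace gives
\[
\E_\theta X=\frac{1-F'}{P}\big(\tau(q_\alpha)+O(\delta)+o(1)\big)\Pi_1 .
\]
Since $F'>F$, we have $F'\tau(s_*)+(1-F')\tau(q_\alpha)<0$. The modified matrix therefore has a negative semidefinite mean for small $\delta$. It follows that
\[
\E_\theta\Lambda\le o(1)+PN^{-1/2}\,\E_\theta\|X-\E_\theta X\|_F .
\]

\emph{Fluctuations.} Let $B=\{x:\theta_1\cdot x\ge q_\alpha-\delta\}$, so that $\sigma(B)\le e^{C\delta N}/P^*$ for large $N$. Separating the diagonal and off-diagonal terms in the variance of $X$ gives
\begin{equation}\label{eq:var}
\E_\theta\|X-\E_\theta X\|_F^2\le CN^2\Big[\frac{\Pr(x,x'\in B)}{P^*}
+\int_B\!\int_B\big|\Cov(\psi_1(x),\psi_1(x'))\big|\,d\sigma\,d\sigma\Big].
\end{equation}
In the first term, $x$ and $x'$ are two examples of one uniform memory. The covariance is over $\theta_2,\dots,\theta_P$. It suffices to bound both terms by $(P^*)^{-2}e^{-cN}$ for small $\delta$. Fix $\gamma\in(s_*^2,1)$, and let $r=\sqrt{(1+\gamma)/2}<1$. Then $x\cdot x'\le\gamma$ implies $|x+x'|/2\le r$.

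In the first term, we may take $\theta_1$ uniform and independent of $(x,x')$. Then
\[
\Pr(x,x'\in B)\le\sigma(B)\Pr(x\cdot x'>\gamma)+\sigma\big(x_1\ge(q_\alpha-\delta)/r\big)\le e^{-cN}/P^*,
\]
because $x\cdot x'$ concentrates exponentially at $s_*^2$, and $q_\alpha/r>q_\alpha$.

In the second term, the pairs with $x\cdot x'>\gamma$ contribute at most $\sigma(B)\sigma(x_1>\gamma)$. This is small enough, because $\gamma>q_\alpha$. For the other pairs, let $y_k=e^{\beta(\theta_k-\theta_1)\cdot x}$, and define $y_k'$ in the same way from $x'$. With $\xi$ a standard exponential variable,
\[
\psi_1(x)=\Big(1+\sum_{k=2}^Py_k\Big)^{-1}=\E_\xi\prod_{k=2}^Pe^{-\xi y_k}.
\]
The factors are independent across $k$, and $|u^{P-1}-v^{P-1}|\le P|u-v|$ on $[0,1]$. We also have $\E_\xi(1-e^{-\xi y})=y/(1+y)\le y^\omega$ for every $\omega\in[0,1]$. Using independent variables $\xi,\xi'$ for the two points, we get
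\begin{align*}
\big|\Cov(\psi_1(x),\psi_1(x'))\big|
&\le P\,\E_{\xi,\xi'}\big|\Cov(1-e^{-\xi y_2},1-e^{-\xi'y_2'})\big|\\
&\le P\,\E_\theta\big[(y_2y_2')^{\omega/2}\big]+P\,\E_\theta[y_2^\omega]\,\E_\theta[(y_2')^\omega].
\end{align*}
Choose $\omega=b'/b$, where $b'=q_\alpha/(1-q_\alpha^2)<b$. Then $\Phi(b')=b'q_\alpha-\alpha$. For $x,x'\in B$ with $x\cdot x'\le\gamma$, the last line is at most
\[
e^{-N[\Phi(b')-\Phi(b'r)-b'\delta-o(1)]}+e^{-N[\alpha-2b'\delta-o(1)]}.
\]
Both exponents stay negative as $\delta\to0$. Multiplying by $\sigma(B)^2$ gives the required bound on the second term of Eq. (\ref{eq:var}). Hence $\E_\theta\Lambda\to0$.
\end{proof}

\section{Splitting descent}\label{app:split}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
For a matrix on $w_\mu^\perp$, the nuclear norm is at most $\sqrt N$ times the Frobenius norm. The stopping rule therefore implies $\Lambda\le3\epsilon$.

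Consider a round that does not stop. Let $k_\mu=\dim V_\mu$ and $m_\mu=\tr(\Pi_{V_\mu}A_\mu)$, with $k_\mu=m_\mu=0$ for units that are not split. Set $k=N$ in the random variant and $k=1$ in the steepest variant. In both cases, $k_\mu\le k$ and $\sum_\mu m_\mu\ge\epsilon k$.

Splitting multiplies the contribution of unit $\mu$ to $p(x)$ by
\[
Q_\mu(x)=e^{-\beta(1-\sqrt{1-\eta_\mu})\,w_\mu\cdot x}\cosh\big(\beta\sqrt{\eta_\mu}\,u_\mu\cdot x\big).
\]
By Jensen's inequality, the loss decreases by
\[
\E\log\sum_\mu\psi_\mu Q_\mu\ge\sum_\mu\E[\psi_\mu\log Q_\mu].
\]
We use $0\le1-\sqrt{1-\eta}-\eta/2\le\eta^2/2$ and $\log\cosh y\ge y^2/2-y^4/12$. The average of $(u_\mu\cdot x)^2$ over $u_\mu$ is $|\Pi_{V_\mu}x|^2/k_\mu$, and that of $(u_\mu\cdot x)^4$ is at most $3|\Pi_{V_\mu}x|^2/k_\mu^2$. Eq. (\ref{eq:proj}) gives $\beta\,\E[\psi_\mu|\Pi_{V_\mu}x|^2]\le m_\mu+k_\mu\rho_\mu$. Write $\eta_\mu=\gamma k_\mu/\beta^2$, where $\gamma=\epsilon/4$. For each split unit, we obtain
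\begin{align*}
\E_u\E[\psi_\mu\log Q_\mu]
&\ge\frac{\beta\eta_\mu}{2k_\mu}m_\mu-\frac{\beta\eta_\mu^2}{2}\rho_\mu-\frac{\beta^3\eta_\mu^2}{4k_\mu^2}(m_\mu+k_\mu\rho_\mu)\\
&\ge\frac1\beta\Big[\Big(\frac\gamma2-\frac{\gamma^2}4\Big)m_\mu-\frac{\gamma^2}2k_\mu\rho_\mu\Big],
\end{align*}
where the second line uses $2k_\mu\le\beta^2$. Summing over $\mu$, the expected decrease in the round is at least
\[
\frac k\beta\Big(\frac{\gamma\epsilon}{4}-\frac{\gamma^2}{2}\Big)=\frac{k\epsilon^2}{32\beta}.
\]
The losses of all students lie in an interval of length $2\beta$, and step 2 does not increase the loss. By optional stopping, the expectation of $T$ is at most $64\beta^2/(k\epsilon^2)$. In the steepest variant, the split does not depend on the sign of $u_\mu$, so the bound is deterministic.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:learn}]
Choose $t_0\in(q_\alpha,ss_*)$, so that the list size $\ell$ is bounded with probability tending to one. For small $\epsilon$ and large $N$, Theorem \ref{thm:main} gives $\mathcal E\le\delta$ and $\Pr(t>t_0)\ge1/2$ at termination. Theorem \ref{thm:rounds} and Markov's inequality give the upper bound on $T$, since $\log P^*\sim\alpha N$. For the lower bound, each unit has overlap above $t_0$ with at most $\ell$ memories. Hence $1/2\le P\ell/P^*\le2^T\ell/P^*$.
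\end{proof}

Finally, suppose that $\hat A_\mu$ is the average of $\psi_\mu Y_\mu$ over $M$ fresh examples. Its expected Frobenius error is at most $CN\sqrt{\rho_\mu/M}$. The expected total error is then at most $CN\sqrt{P/M}$. With $M=PN^6$, step 3 succeeds in all of $O(N)$ rounds with probability tending to one.

\section{Above the capacity}\label{app:blind}

\begin{proof}[Proof of Theorem \ref{thm:blind}]
Since $\alpha>I(ss_*)$, we can choose $s<s_1<s_2<1$ and $t_1>s_2s_*$ with $I(t_1)<\alpha$. Choose $\kappa>0$ so that $\varsigma(2(1+\kappa)b)<s_1$. In Steps 1 to 3, the input $x$ has law $\sigma$, and we write $\bar\rho_\mu=\int\psi_\mu\,d\sigma$.

\emph{Step 1: mean information.} Consider any student of inverse temperature $\beta'\le(1+\kappa)\beta$. Let $\bar q$ be the mean of $q$, and let $J=\sum_\mu\int|\nabla\psi_\mu|^2/\psi_\mu\,d\sigma$. The integrand is $\beta'^2$ times the variance, under $\psi(x)$, of the tangential part of $w_\mu$. Thus $J\le\beta'^2(1-\bar q^2)$. By Eq. (\ref{eq:lin}), the identity $\int\Delta\log p\,d\sigma=0$ reads $J=(N-1)\beta'\bar q$. Together, these give $\bar q\le\varsigma(2\beta'/(N-1))$.

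Now apply fact (b) to each density $\psi_\mu/\bar\rho_\mu$, and use the concavity of the logarithm. Since $1+b'\varsigma(2b')=1/(1-\varsigma(2b')^2)$ for every $b'>0$, we obtain for large $N$
\begin{equation}\label{eq:info}
\sum_\mu\int\psi_\mu\log\frac{\psi_\mu}{\bar\rho_\mu}\,d\sigma
\le\frac{N-1}{2}\log\Big(1+\frac{J}{(N-1)(N-3)}\Big)\le NI(s_1).
\end{equation}

\emph{Step 2: an exponential tail.} Take the student of the query. Define
\[
i_\mu=\log\frac{\psi_\mu}{\bar\rho_\mu},\qquad
\Gamma=\log\sum_\mu\psi_\mu e^{\kappa i_\mu},\qquad
\psi_\mu'=\psi_\mu e^{\kappa i_\mu-\Gamma}.
\]
The $\psi'_\mu$ are the responsibilities of another student. It has the same units, weights proportional to $p_\mu^{1+\kappa}\bar\rho_\mu^{-\kappa}$, and an inverse temperature $1+\kappa$ times larger. Let $\bar\rho'_\mu=\int\psi'_\mu\,d\sigma$, let $\mathcal I'$ be the left side of Eq. (\ref{eq:info}) for this student, and let $\mathcal D=\int\mathrm{KL}(\psi'\|\psi)\,d\sigma$. Then
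\[
\int\Gamma\,d\sigma=\kappa\sum_\mu\int\psi'_\mu i_\mu\,d\sigma-\mathcal D
=\kappa\big[\mathcal I'+\mathrm{KL}(\bar\rho'\|\bar\rho)-\mathcal D\big]-\mathcal D\le\kappa NI(s_1).
\]
The last step uses Eq. (\ref{eq:info}) and the data processing inequality $\mathrm{KL}(\bar\rho'\|\bar\rho)\le\mathcal D$.

The function $\Gamma$ is $CN$-Lipschitz. By fact (a), $\Gamma\le\kappa N(I(s_1)+I(s_2))/2$ outside a set of measure $e^{-cN}$. Markov's inequality over $\mu$ now gives
\begin{equation}\label{eq:tail}
\sum_\mu\int\psi_\mu\ind_{i_\mu>NI(s_2)}\,d\sigma\le e^{-cN}.
\end{equation}

\emph{Step 3: from examples to memories.} Define $\mathcal Kf(\theta)=\int\phi^{\beta^*}_\theta f\,d\sigma$. This operator is symmetric and preserves integrals. Let
\[
f_\mu=e^{i_\mu}\ind_{i_\mu\le NI(s_2)},\qquad B_\mu=\{\theta:\mathcal Kf_\mu(\theta)>e^{NI(t_1)}\}.
\]
We have $0\le f_\mu\le e^{NI(s_2)}$ and $\int f_\mu\,d\sigma\le1$. Hence $\sigma(B_\mu)\le e^{-NI(t_1)}$.

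Under these two constraints on $f_\mu$, the integral $\int f_\mu\,\mathcal K\ind_{B_\mu}\,d\sigma$ is largest when $f_\mu$ is the uniform density on a set of measure $e^{-NI(s_2)}$. By fact (c), we may replace this set and $B_\mu$ by caps with a common center $e$, of heights $s_2+o(1)$ and $t_1+o(1)$. Take $x$ uniform in the first cap and $\theta\sim\phi^{\beta^*}_x$. By Appendix \ref{app:sphere}, for each $\delta>0$ we have $\theta\cdot e\le s_2s_*+\delta$ except with exponentially small probability. Since $t_1>s_2s_*$,
\begin{equation}\label{eq:bad}
\int_{B_\mu}\mathcal Kf_\mu\,d\sigma\le e^{-cN},\qquad\text{uniformly in }\mu .
\end{equation}

\emph{Step 4: averaging over the memories.} The exact answer to the query is the average of $M_\mu=\mathcal K(\psi_\mu H_\mu)$ over $\theta_1,\dots,\theta_{P^*}$. Its mean is $\int\psi_\mu H_\mu\,d\sigma$. Define the truncation
\[
M'_\mu=\bar\rho_\mu\ind_{B_\mu^c}\,\mathcal K(f_\mu H_\mu).
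\]
Eqs. (\ref{eq:tail}) and (\ref{eq:bad}) give $\sum_\mu\int\|M_\mu-M'_\mu\|\,d\sigma\le2e^{-cN}$. Moreover,
\[
\int\|M'_\mu\|^2d\sigma\le\bar\rho_\mu^2\int_{B_\mu^c}(\mathcal Kf_\mu)^2d\sigma\le\bar\rho_\mu^2e^{NI(t_1)}.
\]
The memories are independent and $\sum_\mu\bar\rho_\mu=1$. The left side of (i) is therefore at most
\[
4e^{-cN}+\big(e^{NI(t_1)}/P^*\big)^{1/2}.
\]
This is exponentially small, because $I(t_1)<\alpha$. Renaming $c$ proves (i).

\emph{Step 5: algorithms.} Answer each query with $\int\psi_\mu H_\mu\,d\sigma$ whenever this has the required precision, and answer exactly otherwise. Compare with the run that always receives the first kind of answer and uses the same internal randomness. Its queries and output are independent of the teacher. By (i), Markov's inequality and a union bound, the two runs coincide with probability at least $1-e^{-cN}$.

Averaged over the teacher, the conditional mean of $\theta_a$ given $x$ is $\E[h]\,x$. Any retrieval map independent of the teacher thus has mean error at least $1-\E[h]^2=1-s_*^2-o(1)$. Since $\mathcal E$ is bounded, (ii) follows.

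\emph{Step 6: a stable ignorant student.} The integral $\int\phi^\beta_w\,d\sigma=1$ does not depend on $w$. Differentiating twice gives $\int\phi^\beta_{w_\mu}Y_\mu\,d\sigma=0$. At fixed $N$, choose students for which $\sum_\mu p_\mu\delta_{w_\mu}$ converges weakly to $\sigma$. Then $p\to1$ uniformly, and
\[
\sum_\mu\Big\|\int\psi_\mu Y_\mu\,d\sigma\Big\|_F\le CN\sup|1/p-1|\to0 .
\]
Take one of these students for which the sum is below $e^{-3cN}$. Applying (i) with $H_\mu=Y_\mu/(CN)$ proves (iii).
\end{proof}

\end{document}
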